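# LEARNING WITH IMPRECISION: ONE FUNCTION SEPARATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Changizi's criterion $EX_b^\delta$ asks a learner to settle, within $b$ mind changes, on a program whose prediction at each $x$ is within $\delta(x)$ of the truth. His hierarchy theorem determines when one error bound makes strictly more sets learnable than another. A proof is given here that needs no lemma. If one bound exceeds the other at finitely many points, those points are patched. If it does so at infinitely many, a single diagonal function separates the criteria. A second short argument recovers the separation by recursive functions without self-reference. Both arguments also apply to error over the rationals.

*Keywords:* Inductive inference, approximate learning, error bounds, diagonalization.

## 1. Introduction

The main theorem of Changizi [4, Theorem 1] states that $EX_b^{\delta_1}$ is properly contained in $EX_b^{\delta_2}$ exactly when $\delta_1\le\delta_2$ almost everywhere and $\delta_1<\delta_2$ infinitely often. He gives two proofs. The first separates the criteria by recursive functions, and the second by non-recursive functions. Between them they require the following.

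1. A lemma on self-describing functions, left as a modification of a proof by Case and Smith [2].
2. An auxiliary machine that turns an approximate learner into an exact one.
3. A cardinality argument for functions restricted to an infinite set.
4. A separate proof of the converse, in two cases.

This note removes all four and keeps both kinds of separation.

### 1.1. Uncomputable Functions

The simplest earlier proof known to me is Changizi's second. It assumes a learner for an uncountable set of functions, converts it to an exact learner on part of the domain, and counts. As printed it takes its converse, and hence item 1, from the first proof, although counting would serve there too.

The proof below replaces the uncountable set by one explicit function that no program approximates. There is then no learner to analyze or convert. The converse disappears because containment is characterized first, and proper containment follows formally.

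Two ideas are retained from [4]: patching finitely many values, and letting the target take a low or a high value while the hypothesis $\delta$ stays between them. The diagonal method is Cantor's, which also underlies the counting in [4]. Here it is applied directly to programs.

### 1.2. Computable Functions

Changizi's first proof rests on the Case–Smith separation of learning with one anomaly from learning with none, a construction that uses the recursion theorem. Gold's more elementary method of forcing mind changes [6] is enough. It is used here with functions of finite support, as in the non-union theorem of Blum and Blum [1], and it never runs a conjectured program.

For philosophical discussion of the criterion, [4] refers to [3], which I have not consulted. Cipriani, Ritter and San Mauro [5] study a related hierarchy for learning sets from positive data. Their tolerances are equivalence relations, whereas being within $\delta$ is not in general transitive. No theorem of these papers is assumed below.

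## 2. Preliminaries

### 2.1. Notation

Write $\omega$ for the natural numbers, $T$ for the total functions from $\omega$ to $\omega$, and $R$ for the recursive members of $T$. Error bounds $\delta,\epsilon,\delta_1,\delta_2$ lie in $R$. The symbol $\subset$ means proper containment. Program $i$ of a fixed acceptable programming system computes the partial function $\phi_i$.

Write $g=_\delta f$ if, for every $x$, $g(x)$ is defined and $|g(x)-f(x)|\le\delta(x)$. Write $\delta\le^*\epsilon$ if $\delta(x)\le\epsilon(x)$ for all but finitely many $x$. The relation $\delta_1\prec\delta_2$ of [4] holds if $\delta_1\le^*\delta_2$ and $\delta_1(x)<\delta_2(x)$ for infinitely many $x$. That is,

$$\delta_1\prec\delta_2\quad\text{iff}\quad \delta_1\le^*\delta_2\ \text{ and not }\ \delta_2\le^*\delta_1. \tag{1}$$

To *patch* a program $p$ with a finite table is to form, effectively, the program that answers from the table where it applies and runs $p$ elsewhere.

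### 2.2. Inductive Inference Machines

**Definition 1** An *inductive inference machine* (IIM) is an algorithm that reads the graph of a function one pair at a time and may output programs as it does so [6]. A *mind change* is an output that differs from the preceding output.

As in the proofs of [4], a machine may wait before its first output, and that output is not a mind change. For a finite sequence $\sigma$ of length $n$, let $M(\sigma)$ be the current conjecture of $M$ on reading $(0,\sigma(0)),\dots,(n-1,\sigma(n-1))$, or "?" if there is none yet. This value is computable from $\sigma$.

## 3. $EX^\delta$

**Definition 2** (Changizi [4]) Let $b\in\omega\cup\{*\}$.

(a) An IIM $M$ *$EX_b^\delta$-identifies* $f\in T$ if, on every ordering of the graph of $f$, it makes at most $b$ mind changes (finitely many if $b=*$) and has a final program $p$ with $\phi_p=_\delta f$.

(b) $EX_b^\delta$ consists of the sets $F\subseteq T$ such that one IIM $EX_b^\delta$-identifies every member of $F$.

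Note that $EX_0^\delta\subseteq EX_b^\delta\subseteq EX_*^\delta$. The second assertion of the next theorem is Theorem 1 of [4].

**Theorem 1** *For all $b$, $\delta$ and $\epsilon$,*
$$\delta\le^*\epsilon\quad\text{iff}\quad EX_b^\delta\subseteq EX_b^\epsilon .$$
*Hence, by (1), $\delta_1\prec\delta_2$ iff $EX_b^{\delta_1}\subset EX_b^{\delta_2}$.*

**Proof.** Let $X=\{x\mid\epsilon(x)<\delta(x)\}$, so that $\delta\le^*\epsilon$ iff $X$ is finite.

*Case 1: $X$ is finite.* Given an IIM $M$, let $M'$ wait until it has read the target's values on $X$, and from then on output the current conjecture of $M$, if any, patched with those values. The table is fixed, so $M'$ changes its mind only when $M$ does. If the final program of $M$ has error at most $\delta$, then that of $M'$ has error $0$ on $X$ and at most $\delta(x)\le\epsilon(x)$ elsewhere. So $EX_b^\delta\subseteq EX_b^\epsilon$.

*Case 2: $X=\{x_0<x_1<\cdots\}$ is infinite.* Define $f\in T$ by

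$$f(x)=\begin{cases}2\delta(x)&\text{if } x=x_i \text{ and } \phi_i(x) \text{ is defined and at most } \delta(x),\\ 0&\text{otherwise.}\end{cases}$$

Since $\delta=_\delta f$, a machine that just outputs a program for $\delta$ shows $\{f\}\in EX_0^\delta$. But each $\phi_i(x_i)$ is either undefined or differs from $f(x_i)$ by at least $\delta(x_i)>\epsilon(x_i)$. No program is therefore within $\epsilon$ of $f$, and $\{f\}\notin EX_*^\epsilon$. So $EX_b^\delta\not\subseteq EX_b^\epsilon$. □

This completes the proof of the hierarchy theorem. The function in Case 2 is non-recursive, so greater error makes new uncomputable functions learnable, which is the additional conclusion of Changizi's second proof. The additional conclusion of his first is that new sets of recursive functions become learnable. The next theorem supplies it.

**Theorem 2** *Suppose $\epsilon(x)<\delta(x)$ for infinitely many $x$, and let*
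$$\vartheta=\{f\in R\mid(\forall x)\ f(x)\in\{0,2\delta(x)\}\}.$$
*Then $\vartheta\in EX_0^\delta-EX_*^\epsilon$.*

**Proof.** A program for $\delta$ is within $\delta$ of every member of $\vartheta$, so $\vartheta\in EX_0^\delta$.

Suppose $M$ $EX_*^\epsilon$-identifies every member of $\vartheta$. Call a finite sequence $\sigma$ *admissible* if $\sigma(x)\in\{0,2\delta(x)\}$ throughout its domain. This property is decidable.

Every admissible $\sigma$ has an admissible proper extension $\tau$ with $M(\tau)\ne M(\sigma)$. To see this, pick $x$ outside the domain of $\sigma$ with $\epsilon(x)<\delta(x)$. Let $g$ be $\sigma$ followed by zeros, and let $h$ be the same except that $h(x)=2\delta(x)$. Both lie in $\vartheta$. They differ at $x$ by more than $2\epsilon(x)$, so the final programs of $M$ on $g$ and $h$, read in increasing order, are different. One of these programs is not $M(\sigma)$, and a long enough initial segment of the corresponding function serves as $\tau$.

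Now let $\sigma_0$ be empty, and find such an extension $\sigma_{n+1}$ of $\sigma_n$ by exhaustive search. Then $\bigcup_n\sigma_n$ is total and recursive, and it lies in $\vartheta$. Yet $M$ changes its mind on it infinitely often, a contradiction. □

Using Theorem 2 in place of Case 2 shows that Theorem 1 remains true when only subsets of $R$ are considered.

The dense case [4, Theorem 2] needs no new argument. Fix an effective bijection $\rho$ from $\omega$ onto the rationals, and read each value $n$ of a target, hypothesis or error bound as $\rho(n)$. Error bounds are understood to be nonnegative, since a negative bound cannot be met. Under this reading, $EX_b^\delta$ and $\prec$ become the $ratEX_b^\delta$ and $\lhd$ of [4].

**Theorem 3** *For all $b$, $\delta_1$ and $\delta_2$, $\delta_1\lhd\delta_2$ iff $ratEX_b^{\delta_1}\subset ratEX_b^{\delta_2}$. The same holds when only subsets of $R$ are considered.*

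**Proof.** Apart from effective doubling and comparison, the proofs above use two facts about values. A number at most $\delta(x)$ is at distance at least $\delta(x)$ from $2\delta(x)$, while a larger number is at distance at least $\delta(x)$ from $0$. Also, $\delta(x)$ itself is within $\delta(x)$ of both. These facts hold over the rationals, so both proofs apply as written. □

## 4. Conclusion

Whether $EX_b^\delta\subseteq EX_b^\epsilon$ depends only on the set of points where $\epsilon$ is the tighter bound. If that set is finite, the target's values on it can be written into the hypothesis. If it is infinite, it provides one point at which to defeat each program. When targets must be recursive, the same points force infinitely many mind changes.
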